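# The running maximum of the supermartingale Fréchet–Hoeffding coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet–Hoeffding coupling has the smallest maximum among all couplings of given marginals. We ask how much of this survives in its supermartingale version, the limit of iterated decreasing couplings studied by Bayraktar, Deng and Norgilas. For arbitrary right-continuous families of non-negative marginals, we prove that this process reaches a level $b$ at most $b/(b-a)$ times as often as any other supermartingale with the same marginals exceeds a lower level $a$. The constant is optimal, and no Markov model achieves a better one. As applications, we characterize the marginals of non-negative supermartingales with integrable maximum, and the marginals of supermartingales of class (D). We also show that a small, smooth perturbation of the Bachelier marginals can force every calibrated supermartingale to be a strict local martingale.

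## 1 Introduction

Among all processes with prescribed one-dimensional laws $(\mu_t)$, the Fréchet–Hoeffding coupling $X_t=F_{\mu_t}^{-1}(U)$, with $U$ uniform, is extremal in two ways. It solves the optimal transport problem for rewards with $c_{xy}>0$. It also has the stochastically smallest maximum, since it attains the bound $\mathbb P[\sup_tX_t>b]\ge\sup_t\mu_t((b,\infty))$.

The first property has been carried over to martingales and supermartingales. Beiglböck and Juillet [6] introduced the curtain couplings. Their continuous-time limits were studied by Henry-Labordère, Tan and Touzi [14] and by Juillet [18]. In the supermartingale setting, which corresponds to a ban on short sales, Nutz and Stebegg [22] introduced the decreasing coupling; see also Bayraktar, Deng and Norgilas [2, 3]. The latter authors showed in [1] that, for regular marginals, its Markovian iteration converges to a process that is a martingale above a phase transition curve and follows the quantiles below it. This is their supermartingale Fréchet–Hoeffding coupling, and they proved it optimal for a class of additive rewards.

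Extremal maxima have mostly been studied through Skorokhod embeddings. For a continuous martingale with given terminal law, the smallest maximum is attained by the embedding of Perkins [23], which also solves the $H^1$-embedding problem of Cereteli and Davis. Hobson and Pedersen [16] allow a general initial law (see also Grass [12]), and Beiglböck, Cox and Huesmann [4] extend their construction to finitely many marginals. Hobson and Klimmek [15] connected Perkins's embedding to variance swaps, whose payoffs are additive rewards of the above kind. For the largest maximum under many marginals, see [13, 19]. We know of no earlier result on the smallest maximum of a càdlàg martingale or supermartingale with full marginals.

In this paper we ask whether the process of [1] inherits the second property. An exact analogue is impossible, because a smallest maximum need not exist (Section 4.1). Nevertheless, write $X^*=\sup_{t\le1}X_t$, let $\mathbb P^0$ be any limit of iterated decreasing couplings of non-negative marginals, and let $\mathbb P$ be any supermartingale measure with the same marginals. We prove that

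$$\mathbb P^0[X^*\ge b]\le\frac{b}{b-a}\,\mathbb P[X^*>a],\qquad 0<a<b. \tag{1.1}$$

No density or dispersion assumption is needed. The constant is the one that Dubins's upcrossing inequality [10] gives for the number of visits to $[b,\infty)$ separated by returns to $[0,a]$. Here it compares two different processes, and it is sharp even for martingales. In financial terms, a single model prices all one-touch and lookback payoffs within universal factors of their robust lower bounds.

The comparison yields two refinements of Kellerer's theorem [20], which provides a Markov supermartingale with given marginals but says nothing about its maximum.

First, we characterize the marginals of non-negative supermartingales with $X^*\in L^p$, for every $p>0$. For $p=1$ this is a full-marginals counterpart of the $H^1$-embedding problem, and the answer depends on the intermediate marginals.

Second, we characterize the marginals of class (D) supermartingales. Johnson and Helms [17] showed that a uniformly integrable supermartingale need not be of class (D). The obstruction is the default of its local martingale part [11], which is interpreted as a price bubble [8, 9]. We compute the least default compatible with the marginals and show that $\mathbb P^0$ attains it. It can be positive, so European option prices alone can force a bubble.

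Section 2 sets up the problem, Section 3 contains the main results, and Section 4 gives examples. The one-period facts that we use are in Appendix A.

## 2 Supermartingale optimal transport problem

### 2.1 Discrete-time supermartingale optimal transport

Let $\mathcal P$ be the set of probability measures on $\mathbb R$ with finite first moment. For a finite measure $\eta$ with finite first moment, put

$$\overline\eta=\int x\,d\eta,\qquad C_\eta(k)=\int(x-k)^+d\eta,\qquad P_\eta(k)=\int(k-x)^+d\eta .$$

We write $\eta\le_{cd}\nu$ if $\eta(\phi)\le\nu(\phi)$ for all convex non-increasing $\phi$. For $\eta,\nu\in\mathcal P$ this is equivalent to $P_\eta\le P_\nu$, and to the non-emptiness of the set $\mathcal S_2(\eta,\nu)$ of supermartingale couplings [22, Proposition 2.1].

For $-\infty<a<b\le\infty$, define

$$z_{a,b}(x)=(x\wedge b-a)^+,\qquad c_{a,b}(x,y)=(x\wedge b-y\wedge b)\mathbf 1_{\{x\ge a\}},$$

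and

$$\Delta_{a,b}(\eta,\nu)=\inf_{\mathbb P\in\mathcal S_2(\eta,\nu)}\mathbb E^{\mathbb P}[c_{a,b}(X_0,X_1)].$$

Thus $\Delta_{a,b}\ge0$ is the least expected loss of the supermartingale $X\wedge b$ from positions in $[a,\infty)$. By Lemma A.1, the decreasing coupling attains this infimum for all $(a,b)$ at once. Moreover, for $b<\infty$,

$$\Delta_{a,b}(\eta,\nu)=G(b)-G^c(b),\qquad G:=P_\nu-P_{\eta|_{[a,\infty)}}, \tag{2.1}$$

where $G^c$ is the largest convex minorant of $G$.

### 2.2 Continuous-time supermartingale optimal transport

Throughout, $\mu=(\mu_t)_{t\in[0,1]}\subset\mathcal P$ is non-decreasing for $\le_{cd}$ and weakly right-continuous. Following [1], we call such a family a PCOCD. We abbreviate $C_t=C_{\mu_t}$ and $P_t=P_{\mu_t}$.

Let $X$ be the canonical process on $\Omega=\mathbb D([0,1],\mathbb R)$, with filtration $(\mathcal F_t)$. Let $\mathcal S_\infty(\mu)$ be the set of laws under which $X$ is a supermartingale with marginals $\mu$. Stopping times take values in $[0,1]$ and refer to the usual augmentation. We put

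$$U_{\mathbb P}(a,b)=\sup_\tau\mathbb E^{\mathbb P}[z_{a,b}(X_\tau)].$$

Given a partition $\pi=\{0=t_0<\dots<t_N=1\}$, let $\mathbb P^\pi$ be the law of the process that is constant on each $[t_{i-1},t_i)$ and for which $(X_{t_i})_{i\le N}$ is the Markov chain built from the decreasing couplings of $(\mu_{t_{i-1}},\mu_{t_i})$.

**Definition 2.1.** A measure $\mathbb P^0\in\mathcal S_\infty(\mu)$ is a *decreasing limit* if there are partitions $\pi_n$ with vanishing mesh, and a dense set $T\subset[0,1]$ containing $1$, such that the finite-dimensional laws of $\mathbb P^{\pi_n}$ on $T$ converge to those of $\mathbb P^0$.

Convergence in the Skorokhod topology implies this property. Hence the process of [1, Theorem 3.14] is a decreasing limit. When the mean is constant, so is the right-curtain martingale of [14]. In general, decreasing limits need not be Markov [18].

Our estimates are expressed through

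$$\Theta(a,b)=\mu_1(z_{a,b})+\sup_\pi\sum_i\Delta_{a,b}(\mu_{t_{i-1}},\mu_{t_i}).$$

For $b<\infty$, formula (2.1) makes this an explicit functional of the marginals.

## 3 Main results

We first show that decreasing limits exist and that bounds on stopped processes pass to the limit. We then prove (1.1). Finally, we take $b=\infty$ to study the Doob–Meyer decomposition.

### 3.1 Limits of the sequence $(\mathbb P^{\pi_n})$

**Proposition 3.1.** *Every PCOCD has a decreasing limit.*

For martingales this is due to Juillet [18]. The proof uses a standard regularization, which we shall also need for nets.

**Lemma 3.2.** *Let $T\subset[0,1]$ be dense and contain $0$ and $1$. Let $(\mathbb P^n)$ be a sequence or net of supermartingale measures whose finite-dimensional laws on $T$ converge. Suppose that, for each $t\in T$, eventually $X_t\sim\mu_t$ under $\mathbb P^n$. Then the limiting laws are those of some $\mathbb P\in\mathcal S_\infty(\mu)$.*

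*Proof.* Let $(Y_t)_{t\in T}$ have the limiting laws. Each marginal is eventually fixed and integrable, so the supermartingale inequalities pass to the limit. Let $Y'_t$ be the right limit of $Y$ at $t<1$ along a countable dense subset of $T$, and put $Y_1'=Y_1$. By Doob's regularization theorem, $Y'$ is a càdlàg supermartingale and $\mathbb E[Y_t'\mid Y_t]\le Y_t$ for $t\in T$. Right-continuity of $\mu$ gives $Y'_t\sim\mu_t$ for all $t$.

For $t\in T$, the variables $Y_t$ and $Y_t'$ therefore have the same law. Jensen's inequality for the strictly convex, decreasing function $\sqrt{1+x^2}-x$ then gives $Y_t'=Y_t$ a.s. ∎

*Proof of Proposition 3.1.* Take nested partitions $\pi_n$ with vanishing mesh, and put $T=\bigcup_n\pi_n$. The finite-dimensional laws on $T$ are tight. Extract a diagonal subsequence and apply Lemma 3.2. ∎

**Lemma 3.3.** *Let $z=z_{a,b}$. Let $\mathbb P$ be the limit of a sequence or net $(\mathbb P^n)$, in the sense of finite-dimensional laws on a dense set $T\ni1$. Suppose that, under $\mathbb P^n$, the process $X$ is integrable and constant between the points $t_i$ of a partition $\pi_n$, and that*

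$$\mathbb E^{\mathbb P^n}\Big[z(X_1)+\sum_id_i\Big]\le K,\qquad d_i:=\Big(z(X_{t_{i-1}})-\mathbb E^{\mathbb P^n}[z(X_{t_i})\mid\mathcal F_{t_{i-1}}]\Big)^+ .$$

*Then $U_{\mathbb P}(a,b)\le K$.*

*Proof.* Put $\zeta_n=z(X_1)+\sum_id_i\ge0$. Backward induction gives $z(X_t)\le\mathbb E^{\mathbb P^n}[\zeta_n\mid\mathcal F_t]$ for all $t$.

It suffices to bound $\mathbb E^{\mathbb P}[\tilde z(X_\tau)]$, where $\tilde z=z\wedge L$ and $L<\infty$. By rounding $\tau$ upwards and using right-continuity, we may assume that $\tau$ takes finitely many values $s_1<\dots<s_m$ in $T$, with $\{\tau=s_j\}\in\mathcal F_{s_j}$ up to null sets.

Approximate $\mathbf 1_{\{\tau=s_j\}}$ in $L^1(\mathbb P)$ by a continuous $[0,1]$-valued function $\phi_j$ of finitely many $X_s$, $s\in T\cap[0,s_j]$. Then $w_j=\phi_j\prod_{i<j}(1-\phi_i)$ approximates the same indicator, and $\sum_jw_j\le1$ everywhere. Hence

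$$\mathbb E^{\mathbb P}\Big[\sum_jw_j\tilde z(X_{s_j})\Big]=\lim_n\mathbb E^{\mathbb P^n}\Big[\sum_jw_j\tilde z(X_{s_j})\Big]\le\limsup_n\mathbb E^{\mathbb P^n}\Big[\zeta_n\sum_jw_j\Big]\le K .$$

Letting the approximation error tend to zero proves the claim. ∎

### 3.2 Comparison of the running maxima

**Theorem 3.4.** *Let $\mathbb P^0$ be a decreasing limit and let $\mathbb P\in\mathcal S_\infty(\mu)$.*

(i) *For all real $\ell\le a<b$,*

$$(b-a)\,\mathbb P^0[X^*\ge b]\le\Theta(a,b)\le(b-\ell)\,\mathbb P[X^*\ge a]+P_1(\ell).$$

(ii) *If the marginals are carried by $[0,\infty)$, then (1.1) holds.*

(iii) *For every $0<a<b$, the constant in (1.1) is optimal. It cannot be improved by replacing $\mathbb P^0$ with any Markov element of $\mathcal S_\infty(\mu)$, even if the marginals have constant mean.*

The proof rests on the next lemma. The losses of $X\wedge b$ from above $a$ control the passages of $X$ through $[a,b]$. Under any competitor, these losses begin only once $a$ has been reached, and their sum then telescopes.

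**Lemma 3.5.** *With $\mathbb P^0$ and $\mathbb P$ as above, and $a<b\le\infty$,*

$$U_{\mathbb P^0}(a,b)\le\Theta(a,b)\le\sup_\tau\mathbb E^{\mathbb P}\big[(X_\tau\wedge b-X_1\wedge a)\mathbf 1_{\{X_\tau\ge a\}}\big].$$

*Proof.* We have the pointwise inequality

$$z_{a,b}(x)-z_{a,b}(y)\le c_{a,b}(x,y).$$

Indeed, if $x<a$ then $z_{a,b}(x)=c_{a,b}(x,y)=0$. If $x\ge a$, then $z_{a,b}(x)=x\wedge b-a$ and $z_{a,b}(y)\ge y\wedge b-a$.

Under $\mathbb P^\pi$, the conditional expectation of $c_{a,b}(X_{t_{i-1}},X_{t_i})$ given $\mathcal F_{t_{i-1}}$ is non-negative, because $X\wedge b$ is a supermartingale. It therefore dominates the variable $d_i$ of Lemma 3.3. By Lemma A.1 its mean is $\Delta_{a,b}(\mu_{t_{i-1}},\mu_{t_i})$. Lemma 3.3 now gives the first inequality.

For the second, fix $\pi$. Let $\tau$ be the first $t_i$ with $X_{t_i}\ge a$, and put $\tau=1$ if there is none. Then $\{X_{t_{i-1}}\ge a\}\subset\{\tau\le t_{i-1}\}$, and both events belong to $\mathcal F_{t_{i-1}}$. Since $X\wedge b$ is a $\mathbb P$-supermartingale,

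$$\begin{aligned}\sum_i\Delta_{a,b}(\mu_{t_{i-1}},\mu_{t_i})&\le\sum_i\mathbb E^{\mathbb P}\big[(X_{t_{i-1}}\wedge b-X_{t_i}\wedge b)\mathbf 1_{\{X_{t_{i-1}}\ge a\}}\big]\\&\le\sum_i\mathbb E^{\mathbb P}\big[(X_{t_{i-1}}\wedge b-X_{t_i}\wedge b)\mathbf 1_{\{\tau\le t_{i-1}\}}\big]\\&=\mathbb E^{\mathbb P}[X_\tau\wedge b-X_1\wedge b].\end{aligned}$$

Adding $\mu_1(z_{a,b})=\mathbb E^{\mathbb P}[X_1\wedge b-X_1\wedge a]$ gives the bound $\mathbb E^{\mathbb P}[X_\tau\wedge b-X_1\wedge a]$. The integrand vanishes on $\{X_\tau<a\}$, where $\tau=1$. It remains to take the supremum over $\pi$. ∎

*Proof of Theorem 3.4.* (i) Stopping at the first passage above $b'\in(a,b)$ shows that

$$(b'-a)\,\mathbb P^0[X^*\ge b]\le U_{\mathbb P^0}(a,b).$$

Let $b'\uparrow b$ and apply the first inequality of Lemma 3.5. For the upper bound on $\Theta$, apply the second inequality together with

$$X_\tau\wedge b-X_1\wedge a\le b-\ell+(\ell-X_1)^+ .$$

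(ii) Apply (i) with $\ell=0$ and with $a'\in(a,b)$ in place of $a$. Then let $a'\downarrow a$.

(iii) This is Proposition 4.1 below. ∎

**Corollary 3.6.** *Suppose that the marginals are carried by $[0,\infty)$. Let $\mathbb P^0$ be a decreasing limit and let $\mathbb P\in\mathcal S_\infty(\mu)$.*

(i) *For every non-decreasing right-continuous $\Phi$ with $\Phi(0)=0$, and every $\kappa\in(0,1)$,*

$$\mathbb E^{\mathbb P^0}[\Phi(X^*)]\le\frac1{1-\kappa}\,\mathbb E^{\mathbb P}[\Phi(X^*/\kappa)].$$

*In particular, for all $p>0$,*

$$\mathbb E^{\mathbb P^0}[(X^*)^p]\le\frac{(p+1)^{p+1}}{p^p}\,\mathbb E^{\mathbb P}[(X^*)^p].$$

(ii) *Let $p>0$. Some element of $\mathcal S_\infty(\mu)$ has $X^*\in L^p$ if and only if*

$$\sum_{n\ge0}2^{n(p-1)}\,\Theta(2^n,2^{n+1})<\infty .$$

*In that case every decreasing limit has $X^*\in L^p$. Moreover, with $H=\sum_{n\in\mathbb Z}\Theta(2^n,2^{n+1})$,*

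$$\tfrac14H\le\inf_{\mathbb Q\in\mathcal S_\infty(\mu)}\mathbb E^{\mathbb Q}[X^*]\le\mathbb E^{\mathbb P^0}[X^*]\le2H .$$

*Proof.* For (i), take $a=\kappa b$ in (1.1) and integrate against $d\Phi(b)$. For $\Phi(x)=x^p$, choose $\kappa=p/(p+1)$.

For (ii), Theorem 3.4(i) with $\ell=0$ gives

$$2^n\,\mathbb P^0[X^*\ge2^{n+1}]\le\Theta(2^n,2^{n+1})\le2^{n+1}\,\mathbb P[X^*\ge2^n].$$

Multiply by $2^{n(p-1)}$ and sum over $n$. The constants for $p=1$ follow from $x\le\sum_{n\in\mathbb Z}2^n\mathbf 1_{\{x\ge2^n\}}\le2x$. ∎

**Remark 3.7.** We do not claim that the moment constants are sharp. We also do not know whether a non-Markov selection from $\mathcal S_\infty(\mu)$ can improve the constant in (1.1).

### 3.3 Supermartingales of class (D)

In this section the marginals may charge the whole line. For $\mathbb P\in\mathcal S_\infty(\mu)$, write the Doob–Meyer decomposition as $X=M-A$, where $M$ is a local martingale and $A$ is predictable and non-decreasing with $A_0=0$. Since $M_t\ge X_t\ge\mathbb E[X_1\mid\mathcal F_t]$, the process $M$ is a supermartingale and $A_1$ is integrable. The *default* of $\mathbb P$ is

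$$\gamma(\mathbb P)=\mathbb E^{\mathbb P}[M_0-M_1]=\overline\mu_0-\overline\mu_1-\mathbb E^{\mathbb P}[A_1].$$

It equals $0$ exactly when $X$ is of class (D). It equals $\overline\mu_0-\overline\mu_1$ exactly when $X$ is a local martingale.

Define

$$V(k)=\sup_\pi\sum_i\sup_{y\ge k}\big(C_{t_{i-1}}(y)-C_{t_i}(y)\big),\qquad V(\infty)=\lim_{k\to\infty}V(k).$$

The function $V$ is non-increasing and takes values in $[0,\overline\mu_0-\overline\mu_1]$. It measures the largest total premium that can be collected from consecutive calendar spreads with strikes at least $k$.

**Theorem 3.8.** *For every PCOCD,*

$$\min_{\mathbb P\in\mathcal S_\infty(\mu)}\gamma(\mathbb P)=V(\infty).$$

*The minimum is attained by every decreasing limit, and also by a Markov measure. In particular:*

(i) *$\mu$ is the family of marginals of a class (D) supermartingale if and only if $V(\infty)=0$. This supermartingale can then be chosen Markov.*

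(ii) *Every supermartingale in $\mathcal S_\infty(\mu)$ is a local martingale if and only if $V(\infty)=\overline\mu_0-\overline\mu_1$.*

We need two lemmas. The first is a form of the classical description of the default; compare [8, 11, 17].

**Lemma 3.9.** *For $\mathbb P\in\mathcal S_\infty(\mu)$, we have $U_{\mathbb P}(k,\infty)\downarrow\gamma(\mathbb P)$ as $k\uparrow\infty$.*

*Proof.* Choose stopping times $\sigma_j$ that reduce $M$, with $\mathbb P[\sigma_j<1]\to0$. Then

$$\gamma(\mathbb P)=\mathbb E\big[(M_{\sigma_j}-M_1)\mathbf 1_{\{\sigma_j<1\}}\big]\le U_{\mathbb P}(k,\infty)+\mathbb E\big[(|k|+A_1+|M_1|)\mathbf 1_{\{\sigma_j<1\}}\big].$$

Letting $j\to\infty$ gives $\gamma(\mathbb P)\le U_{\mathbb P}(k,\infty)$.

Conversely, write $X_\tau=X_1+(M_\tau-M_1)+(A_1-A_\tau)$ and integrate over $\{X_\tau>k\}$. The variable $M_\tau-\mathbb E[M_1\mid\mathcal F_\tau]$ is non-negative and has mean at most $\gamma(\mathbb P)$. Hence

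$$U_{\mathbb P}(k,\infty)\le C_1(k)+\gamma(\mathbb P)+\mathbb E[A_1\mathbf 1_{\{X^*>k\}}].$$

The first and last terms vanish as $k\to\infty$. ∎

The second lemma uses the fact that increasing kernels preserve the Markov property under limits. This idea is due to Boubel and Juillet [7], following Kellerer [20].

**Lemma 3.10.** *There is a Markov measure $\mathbb Q\in\mathcal S_\infty(\mu)$ such that $U_{\mathbb Q}(k,\infty)\le C_1(k)+V(k)$ for all $k$.*

*Proof.* Define $\mathbb Q^\pi$ in the same way as $\mathbb P^\pi$, but with the couplings of Lemma A.2. Order the partitions by inclusion and pass to a universal subnet. Every finite set of times is eventually contained in $\pi$, and the couplings of finitely many fixed marginals form a compact set. So all finite-dimensional laws converge.

Lemma 3.2 with $T=[0,1]$ gives a limit $\mathbb Q\in\mathcal S_\infty(\mu)$. The bound on $U_{\mathbb Q}$ follows from (A.1) and Lemma 3.3.

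To check the Markov property, fix $s$. Let $\Psi=\prod_{j=1}^mh_j(X_{u_j})$, where $u_j>s$ and the $h_j:\mathbb R\to[0,1]$ are continuous and non-decreasing. Once $\pi$ contains $s$ and the $u_j$, backward induction gives

$$\mathbb E^{\mathbb Q^\pi}[\Psi\mid\mathcal F_s]=\psi^\pi(X_s)$$

for some non-decreasing $\psi^\pi:\mathbb R\to[0,1]$. Such functions form a compact subset of $L^1(\mu_s)$, by Helly's theorem. Hence $\psi^\pi\to\psi$ in $L^1(\mu_s)$ along our subnet.

The law of $X_s$ is fixed, and $\psi$ can be approximated in $L^1(\mu_s)$ by bounded continuous functions. We may therefore pass to the limit and obtain

$$\mathbb E^{\mathbb Q}[\phi\,\Psi]=\mathbb E^{\mathbb Q}[\phi\,\psi(X_s)]$$

for every bounded continuous function $\phi$ of finitely many $X_u$, $u\le s$. A monotone class argument concludes the proof. ∎

*Proof of Theorem 3.8.* Let $\mathbb P\in\mathcal S_\infty(\mu)$ and $a,k\ge0$. Lemma 3.5 gives

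$$\Theta(a,\infty)\le U_{\mathbb P}(k,\infty)+\mathbb E^{\mathbb P}\big[(k+X_1^-)\mathbf 1_{\{X^*\ge a\}}\big].$$

Let $a\to\infty$ and then $k\to\infty$. By Lemma 3.9,

$$\limsup_{a\to\infty}\Theta(a,\infty)\le\gamma(\mathbb P). \tag{3.1}$$

For a decreasing limit, Lemmas 3.5 and 3.9 give $\gamma(\mathbb P^0)\le\Theta(a,\infty)$ for every $a$. By (3.1), $\mathbb P^0$ minimizes $\gamma$.

Next, for $y\ge a$, any coupling in $\mathcal S_2(\eta,\nu)$ satisfies

$$C_\eta(y)-C_\nu(y)\le\mathbb E[(X_0-X_1)\mathbf 1_{\{X_0\ge y\}}]\le\mathbb E[(X_0-X_1)\mathbf 1_{\{X_0\ge a\}}].$$

Thus $V(a)\le\Theta(a,\infty)$, and (3.1) yields $V(\infty)\le\gamma(\mathbb P)$.

Finally, Lemmas 3.9 and 3.10 give $\gamma(\mathbb Q)\le V(\infty)$ for the Markov measure $\mathbb Q$. ∎

**Remark 3.11.** The phase transition curves are assumed uniformly bounded in [1, Assumption 3.7(i)]. Above that bound, the decreasing couplings of nearby marginals are martingales. Hence $V(k)=0$ for large $k$, and the process constructed there is of class (D).

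Without such an assumption, even the uniform integrability of the marginals, asserted for every PCOCD in [1, Lemma 3.5], can fail. An example is $\mu_t=(1-t)\delta_{1/(1-t)}+t\delta_0$ for $t<1$, with $\mu_1=\delta_0$. We have not used that lemma. Section 4.3 shows that $V(\infty)>0$ is also possible for uniformly integrable marginals.

## 4 Examples

### 4.1 Finitely supported marginals

We first show that a stochastically smallest maximum need not exist. Let

$$\mu_t=\tfrac12(\delta_1+\delta_3)\quad(t<1),\qquad\mu_1=\tfrac38\delta_0+\tfrac14\delta_2+\tfrac38\delta_4 .$$

The elements of $\mathcal S_\infty(\mu)$ are martingales that are constant on $[0,1)$. They are parametrized by $s=\mathbb P[X_0=1,X_1=2]\in[0,\frac14]$, and $\mathbb P[X_0=1,X_1=4]=\frac18-\frac s2$. Therefore

$$\mathbb P[X^*\ge2]=\tfrac58+\tfrac s2,\qquad\mathbb P[X^*\ge3]=\tfrac58-\tfrac s2,$$

and no model minimizes both probabilities.

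We now prove that (1.1) is sharp.

**Proposition 4.1.** *Let $0<a<b$ and $K<b/(b-a)$. There are a PCOCD on $[0,\infty)$ with constant mean and a measure $\mathbb P\in\mathcal S_\infty(\mu)$ such that*

$$\mathbb Q[X^*\ge b]>K\,\mathbb P[X^*>a]$$

*for every Markov $\mathbb Q\in\mathcal S_\infty(\mu)$. This includes every decreasing limit.*

*Proof.* Fix $R>b$, $\delta\in(0,1)$ and $n\ge1$. Define a martingale $(Y_j)_{j\le2n}$ as follows. With probability $1-\delta$, it starts at $a$ and never moves. With probability $\delta$, it starts at $b$, moves from $b$ to $\{a,R\}$ at odd steps and from $a$ to $\{0,b\}$ at even steps, and is absorbed at $0$ and $R$.

Let $\mathbb P$ be the law of $(Y_{\lfloor2nt\rfloor})_{t\le1}$ and let $\mu$ be its marginals. Then $\mathbb P[X^*>a]=\delta$. For fine partitions, the decreasing couplings are the identity except across one of the $2n$ jump times. So every decreasing limit is a Markov chain.

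Let $\mathbb Q\in\mathcal S_\infty(\mu)$ be Markov. Put

$$E_j=\{X_{j/n}=b\},\qquad s_j=\frac{2j-1}{2n},\qquad\rho=\frac ab\cdot\frac{R-b}{R-a}.$$

The marginals give $\mathbb Q[E_j]=\delta\rho^j$ for $0\le j\le n$.

Under $\mathbb Q$, the process is a martingale in $[0,R]$, so $0$ and $R$ are absorbing. Also $X_{s_j}\ne b$ a.s. Hence, for $j\ge1$, the event $E_j$ is a.s. contained in $\{X_{s_j}=a\}$, which has probability at least $1-\delta$. The Markov property gives

$$\mathbb Q[E_j\mid\mathcal F_{s_j}]\le\frac{\delta\rho^j}{1-\delta},\qquad\text{so}\qquad\mathbb Q[E_i\cap E_j]\le\frac{\delta^2\rho^{i+j}}{1-\delta}\quad(i<j).$$

By Bonferroni's inequality,

$$\frac{\mathbb Q[X^*\ge b]}{\mathbb P[X^*>a]}\ge\sum_{j=0}^n\rho^j-\frac{\delta}{(1-\delta)(1-\rho)^2}.$$

The right side tends to $b/(b-a)$ as $\delta\to0$ and $n,R\to\infty$. ∎

### 4.2 Comparison with the continuous martingale

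The bound (1.1) is not shared by every canonical model. Let $\nu$ have mean one and support $[0,\infty)$, with $\int x\log^+x\,d\nu=\infty$. Put $\mu_t=(1-t)\delta_1+t\nu$.

The martingale that jumps once, at an independent uniform time, has $\mathbb E[X^*]\le2$. By Corollary 3.6, every decreasing limit has $\mathbb E[X^*]\le8$.

The marginals are weakly continuous and have connected supports, so they are also those of a continuous strong Markov martingale, by Lowther [21]. For that martingale and $\lambda\ge1$,

$$\lambda\,\mathbb P[X^*\ge\lambda]=\mathbb E[X_1\mathbf 1_{\{X^*\ge\lambda\}}]\ge\int_{[\lambda,\infty)}x\,d\nu .$$

Dividing by $\lambda$ and integrating gives $\mathbb E[X^*]=\infty$.

### 4.3 Perturbations of the Bachelier model and of geometric Brownian motion

Our last construction lets put prices at different strikes move at different times. This barely changes the marginals, but it makes $V$ and $\Theta$ large.

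**Proposition 4.2.** *Let $\mu$ be a PCOCD carried by $J=\mathbb R$ or $J=(0,\infty)$. Suppose that $(t,x)\mapsto P_t(x)$ is smooth on $[0,1]\times J$, that the density $f=\partial_{xx}P$ is positive there, and that $t\mapsto\overline\mu_t$ is Lipschitz.*

*For every $\epsilon\in(0,1)$ there is a PCOCD $\tilde\mu$ with the same means, the same laws at times $0$ and $1$, and a smooth density satisfying $|\tilde f-f|\le\epsilon f$, such that*

(i) $\tilde V(\infty)=\overline\mu_0-\overline\mu_1$;

(ii) $\tilde\Theta(2^n,2^{n+1})\ge P_1(2^{n+1})-P_0(2^{n+1})$ *for all $n\ge1$.*

*Proof.* Take a smooth partition of unity $(\chi_n)_{n\ge0}$, with $\chi_0$ supported in $(-\infty,2)$ and $\chi_n$ supported in $(2^{n-1},2^{n+1})$ for $n\ge1$. Then $\chi_n(2^n)=1$ for $n\ge1$.

By uniform continuity, choose $\epsilon_n>0$ such that, whenever $|s-t|\le\epsilon_n$, the function $\chi_n(P_s-P_t)$ and its second derivative are bounded by

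$$2^{-n}\epsilon\,\Big(1\wedge\min_{[0,1]\times\operatorname{supp}\chi_n}f\Big).$$

For each $n\ge1$, take a finite grid of $[0,1]$ with mesh at most $\epsilon_n$. Choose one point inside each cell, with all points distinct over all $n$. Surround these points by closed intervals inside their cells. Make the intervals so short that their union $K_n$ has length at most $2^{-n}$ and $K_n\cap K_{n+1}=\emptyset$.

Let $g_n$ be a smooth non-decreasing function that fixes the grid points and is locally constant outside $K_n$. Then $|g_n(t)-t|\le\epsilon_n$. With $g_0(t)=t$, set

$$\tilde P_t(x)=\sum_{n\ge0}\chi_n(x)P_{g_n(t)}(x).$$

This function is smooth on $[0,1]\times J$ and non-decreasing in $t$. It satisfies $|\partial_{xx}\tilde P-f|\le\epsilon f$. Moreover, $\tilde P_t-P_t$ vanishes for $x\le1$ and tends to $0$ as $x\to\infty$. Hence $\tilde P_t$ is the put function of a law $\tilde\mu_t$ with mean $\overline\mu_t$, and $\tilde\mu$ is a PCOCD with the stated properties. Note that $\tilde P_t(2^n)=P_{g_n(t)}(2^n)$.

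(i) On a component of $[0,1]\setminus K_n$ with endpoints $s<t$, the put price at strike $2^n$ is constant. By put–call parity, $\tilde C_s(2^n)-\tilde C_t(2^n)=\overline\mu_s-\overline\mu_t$. Summing over these components gives

$$\tilde V(2^n)\ge\overline\mu_0-\overline\mu_1-L2^{-n},$$

where $L$ is the Lipschitz constant of the mean.

(ii) Let $[s,t]$ be a component of $K_{n+1}$, and put $D=\tilde P_t-\tilde P_s$. Then $D(2^n)=D(2^{n+2})=0$. For $a=2^n$, the function $G$ in (2.1) differs from $D$ by an affine function on $[a,\infty)$. Comparing $G^c$ with the chord of $G$ over $[2^n,2^{n+2}]$ gives

$$\Delta_{2^n,2^{n+1}}(\tilde\mu_s,\tilde\mu_t)\ge D(2^{n+1}).$$

Summing over the components of $K_{n+1}$ proves the claim. ∎

Apply the proposition to the laws of $B_{1+t}-(1+t)$ or of $\exp(B_{1+t}-(1+t))$, where $B$ is a Brownian motion. Up to a time shift, these are the Bachelier and geometric Brownian examples of [1], and both processes are of class (D). The perturbed marginals have uniformly bounded moments of all orders. Yet, by (i) and Theorem 3.8, *every* supermartingale with these marginals is a strict local martingale.

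Finally, let $\mu_0$ be log-normal. Let $\mu_1$ be the law of the product of a $\mu_0$-distributed variable with an independent positive variable that has mean one and lies outside $L\log L$. The linear interpolation $\mu_t=(1-t)\mu_0+t\mu_1$ admits a martingale with a single jump, and hence with integrable maximum. For its perturbation, (ii) gives

$$\sum_{n\ge1}\tilde\Theta(2^n,2^{n+1})\ge\sum_{n\ge1}(C_1-C_0)(2^{n+1})=\infty,$$

because $\sum_{n\ge1}C_\eta(2^n)$ converges exactly when $\int x\log^+x\,d\eta<\infty$. By Corollary 3.6, no martingale with marginals $\tilde\mu$ has an integrable maximum. On the other hand,

$$\int_0^\infty\sup_t\tilde\mu_t((x,\infty))\,dx\le2(1+\epsilon)\,\overline\mu_0<\infty .$$

So the criterion of Corollary 3.6 cannot be replaced by a condition on $\mu_0$ and $\mu_1$, nor by the classical Fréchet–Hoeffding bound.

## Appendix A. One-period supermartingale optimal transport

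Throughout, $\eta\le_{cd}\nu$ belong to $\mathcal P$.

### A.1 The decreasing coupling

We use the following facts. For a measure $\eta'\le\eta$, the set $\{\theta:\eta'\le_{cd}\theta\le\nu\}$ has a least element for $\le_{cd}$, called the shadow $S^\nu(\eta')$. The decreasing coupling is the unique element of $\mathcal S_2(\eta,\nu)$ that transports $\eta|_{[a,\infty)}$ to its shadow for every $a$ [22, Lemma 6.2 and Theorem 1.1]. By [2, Section 3.2],

$$P_{S^\nu(\eta')}=P_\nu-(P_\nu-P_{\eta'})^c .$$

**Lemma A.1.** *The decreasing coupling attains $\Delta_{a,b}(\eta,\nu)$ for all $a<b\le\infty$, and (2.1) holds for $b<\infty$.*

*Proof.* Put $\eta'=\eta|_{[a,\infty)}$. Any supermartingale coupling transports $\eta'$ to a measure $\theta$ with $\eta'\le_{cd}\theta\le\nu$. Its cost is $\int x\wedge b\,d\eta'-\int y\wedge b\,d\theta$. Since $y\mapsto-(y\wedge b)$ is convex and non-increasing, the shadow minimizes this cost. For $b<\infty$, the minimum equals $P_{S^\nu(\eta')}(b)-P_{\eta'}(b)$, which is (2.1). ∎

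### A.2 A coupling with increasing kernel

A coupling has an *increasing kernel* if $\mathbb E[h(X_1)\mid X_0]$ is a.s. a non-decreasing function of $X_0$, for every bounded non-decreasing $h$. This property is stable under Markov composition, and the quantile coupling has it.

Two laws in convex order always have a martingale coupling whose kernel is $1$-Lipschitz for the Wasserstein distance $W_1$ [20, 5]. Such a kernel is increasing. Indeed, two laws whose $W_1$ distance equals the difference of their means are stochastically ordered.

**Lemma A.2.** *There is an element of $\mathcal S_2(\eta,\nu)$ with increasing kernel such that, for all $k$,*

$$\mathbb E\Big[\big((X_0-k)^+-\mathbb E[(X_1-k)^+\mid X_0]\big)^+\Big]\le R(k):=\sup_{y\ge k}\big(C_\eta(y)-C_\nu(y)\big). \tag{A.1}$$

*Proof.* The function $C_\eta-C_\nu$ is bounded above by $\overline\eta-\overline\nu$. It tends to this value at $-\infty$ and to $0$ at $+\infty$. So $R$ is continuous and non-increasing, with the same limits.

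Put $\Gamma=C_\nu+R\ge C_\eta$. On the open set $\{\Gamma>C_\eta\}$, the function $R$ is locally constant, so $\Gamma$ is locally convex. At every other point, a supporting line of $C_\eta$ also supports $\Gamma$. A continuous function with a local supporting line at every point is convex. In view of its asymptotics, $\Gamma=C_\theta$ for some $\theta\in\mathcal P$ with mean $\overline\eta$.

Since $C_\theta\ge C_\eta$, the law $\theta$ dominates $\eta$ in convex order. Since $C_\theta-C_\nu=R$ is non-increasing, $\theta$ dominates $\nu$ in stochastic order.

Let $(X_0,Z,X_1)$ be the Markov chain formed by a Lipschitz martingale coupling of $(\eta,\theta)$, followed by the quantile coupling of $(\theta,\nu)$. Then $X_1\le Z$, and $(X_0,X_1)$ is a supermartingale coupling with increasing kernel. By Jensen's inequality,

$$(X_0-k)^+-\mathbb E[(X_1-k)^+\mid X_0]\le\mathbb E\big[(Z-k)^+-(X_1-k)^+\mid X_0\big].$$

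The right side is non-negative and has mean $C_\theta(k)-C_\nu(k)=R(k)$. ∎
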